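# HOW FAR SHORT CONTEXTS DETERMINE LONG ONES: THE LEARNING TOLL AND LENGTH GENERALIZATION ON CONDITIONALLY I.I.D. TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model is pretrained on contexts of one length and then asked to keep learning at a greater one. We show that the learning toll, the mutual information between task and context, controls how far this is possible for every task family whose demonstrations are i.i.d. given the task. Let $\Lambda^*$ be the largest toll of any prior on the family at length $T$. If two priors on the family produce contexts of length $n\le T$ that are within $\delta$ in $L^1$, their contexts of length $T$ are within $e^{C(1+\Lambda^*)}(\delta+e^{-n})^{cn/T}$. The constants are absolute: no dimension, smoothness or likelihood-ratio bound enters. On $A$ symbols, $N$ pretraining sequences of length $n$ therefore suffice to match the ideal in-context learner up to a length of order $n\min(n,\ln N)/L$. Here $L\ge\ln(AT)$ is a given bound on the pointwise form of the toll, and neither the family nor the prior need be known. For $(d+1)$-sided dice with $n\ge d$ and $N\ge ne^d$, this horizon is optimal up to a factor $O(\ln T)$. The results are information-theoretic and make no claim of computational efficiency.

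## 1 INTRODUCTION

A model that learns in context should improve with every demonstration, including demonstrations at positions that pretraining never reached. Whether it can is first a question about the data. Short contexts show a task only coarsely, so two distributions over tasks may look alike in every pretraining sequence and still call for different predictions in a long prompt. This raises two questions. *(1) How much can two task distributions differ on long contexts if they agree on short ones?* And *(2) how many pretraining sequences, of what length, does it take to learn ideally at a given length?*

Anonymous (2026) read a language model as an information ratchet and measure it against the *learning toll* $\Lambda(T)=I(\theta;X_{1:T})$. No model pays less than the toll, their transformers pay almost exactly the toll, and memorizing a pool of tasks stops paying at roughly $e^{\Lambda(T)}$ tasks. Each of those transformers, however, is scored within the length it was trained on.

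Statistics answers both questions for a coin. Contexts of length $n$ locate the distribution of its bias to within about $1/n$, far more finely than the $1/\sqrt n$ at which they locate one bias (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). The proofs approximate functions by polynomials in the parameter, and so depend on having few coordinates. A general task family has no such coordinates. It may be curved, nonparametric, or an unstructured pool on a very large alphabet.

We show that the toll can take the place of the coordinates. For the first question, agreement to accuracy $e^{-a}$ at length $n$, with $a\le n$, forces agreement up to a length of order $na/(1+\Lambda^*)$, for any two priors on any conditionally i.i.d. family (§3). For the second, on finite alphabets and with $L$ as in the abstract, ideal learning at length $T$ is possible from
$$e^{O(L)}\ \text{tasks},\qquad \text{any length } n\gtrsim\sqrt{LT},\qquad e^{O(LT/n)}\ \text{sequences}.$$
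At $n=T$ this is the count of tasks by the toll. For dice, the requirements on length and on the logarithm of the number of sequences are both necessary up to logarithmic factors (§4).

## 2 FROM THE LEARNING TOLL TO LENGTH GENERALIZATION

**Tasks and contexts.** A task family is a set $\{P_\theta\}$ of distributions on a standard Borel space, with jointly measurable densities $p_\theta$ relative to a probability measure $\mu$. A task $\theta\sim\pi$ generates i.i.d. demonstrations, so a context of length $t$ has law
$$M_\pi^t=\int P_\theta^{\otimes t}\,d\pi(\theta).$$
The *ideal in-context learner* predicts with the conditionals of $M_\pi^t$.

**What a model pays.** A model's next-token predictions define a law $\widehat M$ on contexts of length $T$. Its total loss above that of an oracle told the task is
$$\mathbb E_\pi D_{\rm KL}\big(P_\theta^{\otimes T}\,\|\,\widehat M\big)=\underbrace{I(\theta;X_{1:T})}_{\text{toll }\Lambda_\pi(T)}+\underbrace{D_{\rm KL}\big(M_\pi^T\,\|\,\widehat M\big)}_{\text{dissipation}}.\tag{1}$$
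In the ratchet reading, the second term is the work lost through a mismatched belief.

**Two worst-case forms of the toll.** Because the prior is unknown, we use
$$\Lambda^*(T)=\sup_\pi\Lambda_\pi(T),\qquad \bar\Lambda(T)=\ln\sum_{y}\sup_\theta P_\theta^{\otimes T}(y).\tag{2}$$
The first is the *largest toll* on the family. The second, used only for finite alphabets, is the *pointwise toll*, or Shtarkov complexity. It is nondecreasing in $T$, and $\Lambda^*\le\bar\Lambda$. Both are at most $\ln K$ for a pool of $K$ tasks and at most $d\ln(T+1)$ for a die with $d+1$ faces.

**Pretraining.** A *procedure* sees $N$ independent contexts of length $n$, without task labels, and returns a model $\widehat M$ for length $T$. It may use any architecture and any amount of computation.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

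## 3 THE LEARNING TOLL BOUNDS WHAT A SHORT CONTEXT CAN HIDE

For two priors $\pi,\rho$ on the same family, write $\varepsilon_t=\|M_\pi^t-M_\rho^t\|_1$. This distance is nondecreasing in $t$. The theorem limits how fast it can grow.

**Theorem 1 (Short contexts determine long ones).** *There are absolute constants $C,c>0$ such that, for every task family as in §2, any two priors on it and all $1\le n\le T$,*
$$\varepsilon_T\;\le\;e^{C(1+\Lambda^*(T))}\,\big(\varepsilon_n+e^{-n}\big)^{cn/T}.\tag{3}$$

All proofs are in Appendix A. If $\varepsilon_n\le e^{-a}$ with $a\le n$, then (3) gives
$$\varepsilon_T\le\exp\big(C(1+\Lambda^*(T))-c\,na/T\big).$$
Exact agreement at length $n$ thus carries to a length of order $n^2/(1+\Lambda^*)$. For a pool of $K$ tasks, identifying the prior exactly can require contexts of length $2K-1$ (Rabani et al., 2014). Determining its predictions up to length $T$, to any fixed accuracy, requires only length $O(\sqrt{T\ln K})$.

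### 3.1 A scale-free dilution gives the exponent $n/T$

The proof dilutes a long context. Each position keeps its real demonstration with some probability, and is otherwise filled from a fixed reference predictor. A heavily diluted context contains fewer than $n$ real demonstrations, so the two priors agree on it. We continue this agreement analytically back to zero dilution.

The choice of dilution matters. If every position is kept with the same probability $z$, small differences between tasks are damped like $z^2$ and large ones like $z$. We instead keep position $i$ with probability
$$z_i=\frac1{1+(wV_i)^{3/2}},\qquad V_i\ \text{independent and uniform on }(0,1).$$
To leading order, differences of every size are then damped like $1/w$. The damping survives for complex $w$ on almost the whole right half-plane.

At complex $w$ the natural first-moment bound grows exponentially, but a fractional moment stays below $e^{O(1+\Lambda^*)}$. This is the only place where the toll enters. The priors agree on the ray $w\gtrsim T/n$, whose harmonic measure is of order $n/T$. That measure is the exponent in (3).

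### 3.2 The toll is needed, and the dimension is not

The prefactor in (3) cannot be $e^{o(\Lambda^*)}$, and it cannot use the toll of only one prior. Let a demonstration be a uniform $x\in\{0,1\}^D$ with a binary label. Under $\pi$ the label is a fair coin, so $\Lambda_\pi=0$. Under $\rho$ it is a uniformly chosen parity of $x$.

At $n=D/2$ the inputs are linearly independent except with probability $2^{-D/2}$, so $\varepsilon_n\le2^{1-D/2}$. At $T=2D$, random labels fit some parity with probability at most $2^{-D}$, so $\varepsilon_T\ge2-2^{1-D}$. Here $\Lambda^*=O(D)$.

The ambient dimension, by contrast, plays no part. One consequence is a backward estimate for the heat equation.

**Corollary 1 (Gaussian pools in any dimension).** *If $\pi$ and $\rho$ are supported on a common set of $K$ points in $\mathbb R^D$, then for every $\kappa\ge1$,*
$$\big\|(\pi-\rho)*\mathcal N(0,I/\kappa)\big\|_1\le(eK)^{C}\,\big\|(\pi-\rho)*\mathcal N(0,I)\big\|_1^{\,c/\kappa}.$$

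> **Accuracy at one length converts into reach at another.**
> Between priors on a conditionally i.i.d. family, $a\le n$ nats of agreement at length $n$ leave at least $c\,na/T-C(1+\Lambda^*(T))$ nats at length $T$.

## 4 THE LEARNING TOLL SETS A HORIZON FOR PRETRAINING

### 4.1 Up to the horizon, ideal learning is attainable

Theorem 1 suggests a procedure: fit the short contexts with any prior whose family has a small toll. The family itself need not be known.

**Theorem 2 (Pretraining up to the horizon).** *Let the alphabet have $A\ge2$ symbols, let $n\le T$ and $L\ge\ln(AT)$, and suppose*
$$T\;\le\;c\,\frac{n\min(n,\ln N)}{L}.\tag{4}$$
*There is a procedure, depending only on $A,n,N,T,L$, whose expected dissipation over a whole context of length $T$ is at most $e^{-L}$. This holds for every prior on every family with $\bar\Lambda(T)\le L$. It still holds if pretraining draws its tasks uniformly from a pool of at least $e^{12L}$ tasks sampled i.i.d. from the prior.*

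### 4.2 Past the horizon, every procedure overpays on some pool of dice

**Theorem 3 (Limit of pretraining).** *Consider the die with $d+1$ faces. Let $1\le d\le n\le T$ and $a=\min\{n,\ d+\ln(Nn)\}$. For every procedure there is a prior with*
$$\text{toll}\;\le\;\frac d2\ln\frac{Cna}{d^2},\qquad\text{expected loss above the oracle}\;\ge\;\frac d2\ln\frac{T}{18d}-1 .$$
*The expected dissipation under this prior is therefore at least $\frac d2\ln\dfrac{c\,dT}{na}$.*

Suppose $N\ge ne^d$. Theorem 2, with $L=2d\ln(T+1)$, gives vanishing dissipation up to a length of order $n\min(n,\ln N)/(d\ln T)$. Theorem 3 forces at least $d$ nats of dissipation from a length of order $n\min(n,\ln N)/d$. The two differ by one logarithm, and together they fix the leading constant past the horizon.

**Corollary 2 (The price past the horizon).** *Fix $d\ge1$, $\alpha\in(0,1]$ and $\beta>1$, and let $N=\lceil e^{n^\alpha}\rceil$ and $T=\lceil n^\beta\rceil$. As $n\to\infty$, the minimax expected dissipation over priors on the $(d+1)$-sided die is*
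$$\Big(\frac d2\max\{\beta-1-\alpha,\,0\}+o(1)\Big)\ln n .$$

> **More sequences cannot make up for short ones indefinitely.**
> On a fixed die, unlimited pretraining at length $n$ supports ideal learning to about $n^2$. At length $n^\beta$ with $\beta>2$, every procedure pays at least $\beta/2-o(1)$ times the toll on some pool.

## 5 RELATED WORK

The closest results concern mixtures of coins. Li et al. (2015) and Tian et al. (2017) recover the prior to transportation distance $O(1/n)$ from exponentially many sequences. Vinayak et al. (2019) obtain the minimax rate $1/\sqrt{n\ln N}$ for $n$ between $\ln N$ and a power of $N$. The inverse squares of these rates are the two branches of (4), so the horizon for one coin is implicit in their work. Our lower bound builds on their local moment matching.

Li et al. (2015) also give efficient algorithms for priors on a $k$-dimensional linear subspace, using length about $k^{11}/\epsilon^{10}$ for error $\epsilon$. Rabani et al. (2014) and Vandermeulen & Scott (2015) settle exact identification of finite pools. A logarithmic gain in range also appears in predicting unseen species (Orlitsky et al., 2016). To our knowledge, no earlier bound extrapolates the whole law of an exchangeable sequence for an arbitrary family, with the exponent $n/T$ and absolute constants.

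Inverting a loss of data by complex analysis comes from population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). De et al. (2016) prove a dimension-free bound for sparse distributions on the Boolean cube, which is the nearest precedent for Corollary 1. Summing fractional moments over Hellinger cells is an idea of Walker (2004). The link between such cells and mutual information is standard (Yang & Barron, 1999). The new ingredients here are the scale-free dilution and its moment bound at complex parameters.

In the theory of in-context learning, Kang et al. (2026) explain generalization across context sizes for a particular transformer construction. Liu et al. (2026) bound the risk on prompts no longer than those of pretraining. Our question is what the pretraining data determine, whatever the architecture.

## 6 DISCUSSION

**What the toll supplies.** The toll was introduced as a floor on loss and a count of tasks. In its worst-case form it also gives a rate of exchange between accuracy and length. One quantity then bounds how many tasks, how many sequences and how long a context pretraining needs.

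**What the results leave open.** The theorems require demonstrations that are i.i.d. given the task, so they do not cover Markov or hidden-Markov families. The procedure of Theorem 2 is an exhaustive search, and we do not show that gradient training finds it. The converse is for dice, leaves a logarithmic gap, and does not preclude a longer horizon on particular families. Finally, Theorem 3 shows that paying several tolls can be unavoidable. It does not identify why a given language model does so.

## A PROOFS

### A.1 Setting and notation for Section 3

Assume $\Lambda:=1+\Lambda^*(T)$ is finite. Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$, which is convex in each argument, and let $\psi(r)=\min(r^2,|r|)$. For $b,b'\ge0$,
$$(\sqrt b-\sqrt{b'})^2\le\min\Big\{\frac{(b-b')^2}{b'},\,|b-b'|\Big\}\le6(\sqrt b-\sqrt{b'})^2.\tag{5}$$
The upper bound follows by separating $b\le2b'$ from $b>2b'$. At $b=1+r$ and $b'=1$, the middle term is $\psi(r)$. For real $u\ge0$ and complex $y$,
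$$|u+y|-u-\operatorname{Re}y\le\min\Big\{\frac{|y|^2}{2u},\,2|y|\Big\},\tag{6}$$
by the arithmetic–geometric mean and triangle inequalities.

**Lemma 1 (Cells).** *The family can be partitioned into at most $K_0\le e^{3\Lambda}$ cells such that any two tasks in a cell satisfy $h^2\le s$, where $Ts\le32\Lambda$.*

*Proof.* Let $K_0=\lceil e^{2\Lambda}\rceil$ and $s_0=2\ln(2K_0)/T$. Suppose $K_0$ tasks have pairwise $h^2>s_0$, and put the uniform prior on them. By the Bhattacharyya bound, maximum likelihood from $T$ demonstrations errs with probability at most $K_0e^{-Ts_0/2}=1/2$. Fano's inequality then gives a toll of at least $\frac12\ln K_0-\ln2>\Lambda^*(T)$, a contradiction.

A maximal separated set therefore has fewer than $K_0$ members. Assign each task to the first member within $h^2\le s_0$, and take $s=4s_0$. □

### A.2 The diluted context

Let $m_\pi^i,m_\rho^i$ be the densities of $M_\pi^i,M_\rho^i$, and put
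$$g_i=\tfrac13\big(m_\pi^i+m_\rho^i+1\big),\qquad g_0=1.$$
These are consistent, positive probability densities, with conditionals $q_i=g_i/g_{i-1}$. Draw $Y_{1:T}\sim g_T$ and, independently, $V_1,\dots,V_T$ uniform on $(0,1)$. With $\ell_{i,\theta}=p_\theta(Y_i)/q_i(Y_i\mid Y_{<i})$, define
$$H(\xi)=\int\prod_{i=1}^T\frac{\ell_{i,\theta}+\xi V_i^{3/2}}{1+\xi V_i^{3/2}}\;d(\pi-\rho)(\theta).$$
Writing $z_i=1/(1+\xi V_i^{3/2})$ and expanding the product,
$$H(\xi)=\sum_{S\subseteq[T]}H_S\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i),\qquad H_S=\int\prod_{i\in S}\ell_{i,\theta}\,d(\pi-\rho).\tag{7}$$
Almost surely $H$ is a rational function, with poles only in $(-\infty,-1)$ and with $H(\infty)=0$. Moreover,
$$\mathbb E|H_S|=\int\big|m_\pi^{|S|}-m_\rho^{|S|}\big|(y_S)\prod_{i\notin S}q_i(y_i\mid y_{<i})\,d\mu^{\otimes T}=\varepsilon_{|S|},$$
by integrating out the coordinates outside $S$ from last to first. Since $|H(0)|=|m_\pi^T-m_\rho^T|/g_T\le3$, we get
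$$\varepsilon_T=\mathbb E|H(0)|\le3\,\mathbb E|H(0)|^\lambda\qquad(0<\lambda\le1).\tag{8}$$

**Lemma 2 (Heavy dilution).** *For real $w\ge23T/n$, we have $\mathbb E|H(w^{3/2})|\le\delta:=\varepsilon_n+2e^{-n}$.*

*Proof.* The weights in (7) are nonnegative and independent of $Y$. Their expectations form the law of a random set $S$ that contains each $i$ independently with probability
$$\mathbb Ez_i\le\frac1w\int_0^\infty\frac{dt}{1+t^{3/2}}\le\frac3w.$$
Hence $\Pr(|S|\ge n)\le\binom Tn(3/w)^n\le(3e/23)^n\le e^{-n}$. Now use $\varepsilon_{|S|}\le\varepsilon_n$ when $|S|\le n$, and $\varepsilon_{|S|}\le2$ otherwise. □

### A.3 The fractional moment at complex dilution

**Lemma 3 (One demonstration).** *Let $q$ be any positive probability density and $\sigma$ any probability measure on one cell. Let $Y\sim q$ and let $V$ be uniform on $(0,1)$, independently. Put $\ell_\theta=p_\theta(Y)/q(Y)$ and*
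$$F=\int\left|\frac{\ell_\theta+\xi V^{3/2}}{1+\xi V^{3/2}}\right|d\sigma(\theta).$$
*There are absolute constants $C_1\ge3$ and $c_0\in(0,\frac12]$ for which the following hold.*

*(a) If $\xi=w^{3/2}$ with $\operatorname{Re}w\ge C_1|w|^{1/2}>0$, and $\lambda=c_0\operatorname{Re}w/|w|$, then $\mathbb EF^\lambda\le1+Cs$.*

*(b) For each $R>0$ there is $\eta\in(0,\frac12)$, depending only on $R$, such that $\mathbb EF^{1/2}\le1+s$ whenever $\operatorname{dist}(\xi,[0,R])\le\eta$.*

Write $x=\xi V^{3/2}$ and $z=1/(1+x)$. For $\ell=1+r\ge0$, let
$$f(\ell)=\frac{|\ell+x|}{|1+x|}=|1+zr|.$$
Let $\bar p=\int p_\theta\,d\sigma$, let $\bar\ell=1+\bar r=\bar p(Y)/q(Y)$, and let $\bar f=f(\bar\ell)$. Then $\mathbb E\bar r=0$. By convexity, $h^2(p_\theta,\bar p)\le s$ on the cell.

*Proof of (a).* Here $x=(Vw)^{3/2}$ and $|w|\ge9$. Since $|\arg x|<3\pi/4$,
$$|b+x|\ge\tfrac13(b+|x|)\qquad\text{for all }b\ge0.\tag{9}$$
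The constants $C$ below do not depend on $C_1$ or $c_0$.

*Step 1: the mean of the logarithm.* Fix $\ell$. With $x=(vw)^{3/2}$ and principal logarithms, set
$$J(w)=\int_0^\infty\big[\log(\ell+x)-\log(1+x)-rz\big]\,dv .$$
Locally uniformly in $w$, the integrand is $O(1+|\ln v|)$ near $0$ and $O(v^{-3})$ near $\infty$. So $J$ is analytic on $\operatorname{Re}w>0$. A change of variables gives $J(w)=J(1)/w$ for positive $w$, and hence on the whole half-plane.

At $w=1$ the integrand is $\ln(1+zr)-zr\le-0.3\,\psi(zr)$. For $v\le1$ we have $z\ge\frac12$, so $J(1)\le-\psi(r)/14$.

We now remove the part $v\ge1$. There $|x|\ge27$, so (9) gives $|1+zr|\ge\frac16$ and $|z|\le3/|x|\le1$. Therefore
$$\big|\ln|1+zr|-\operatorname{Re}(zr)\big|\le C\psi(|zr|)\le C|z|\,\psi(r),$$
and the right side integrates over $v\ge1$ to at most $C\psi(r)|w|^{-3/2}$. Taking real parts,
$$\mathbb E_V\ln f(\ell)\le r\,\mathbb E\operatorname{Re}z-\psi(r)\Big[\frac{\operatorname{Re}w}{14|w|^2}-\frac C{|w|^{3/2}}\Big].\tag{10}$$

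*Step 2: the second-order term.* Put $t=V|w|$ and $f_0=(\ell+t^{3/2})/(1+t^{3/2})$. Since $\ln f=\operatorname{Re}\int_1^\ell db/(b+x)$, inequality (9) gives $|\ln f|\le3|\ln f_0|$. It also gives $f\le3f_0$.

If $|r|\le1$, then $f_0\le2$ and, by convexity, $|\ln f_0|\le|r|\ln(1+t^{-3/2})$. The square of this logarithm is integrable on $(0,\infty)$.

If $r>1$, then $1\le f_0\le1+rt^{-3/2}$. The substitution $t=r^{2/3}t'$ bounds $\int_0^\infty f_0^{1/2}\ln^2f_0\,dt$ by $Cr^{2/3}\le Cr$.

In both cases,
$$\mathbb E_V\big[\max(1,f^{1/2})\ln^2f\big]\le C\psi(r)/|w|.\tag{11}$$
Apply $e^y\le1+y+\frac12y^2\max(1,e^y)$ with $y=\lambda\ln\bar f$. Then (10), (11) and $\mathbb E\bar r=0$ give
$$\mathbb E\bar f^\lambda\le1-\lambda\,\mathbb E\psi(\bar r)\Big[\frac{\operatorname{Re}w}{14|w|^2}-\frac C{|w|^{3/2}}-\frac{C\lambda}{|w|}\Big].\tag{12}$$

*Step 3: from the average task to the cell.* The function $b\mapsto|b+x|$ on $[0,\infty)$ is convex and 1-Lipschitz. Its second derivative is at most $1/|b+x|\le3/b$. By (5), it exceeds its tangent at $\bar\ell$ by at most
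$$\min\{3(b-\bar\ell)^2/\bar\ell,\ 2|b-\bar\ell|\}\le18\big(\sqrt b-\sqrt{\bar\ell}\big)^2 .$$
Averaging over $\sigma$ and using $|1+x|\ge\frac13$,
$$0\le F-\bar f\le54\,G,\qquad G=\int\big(\sqrt{\ell_\theta}-\sqrt{\bar\ell}\big)^2d\sigma .$$
The variable $G$ depends only on $Y$, and $\mathbb EG\le s$. By concavity,
$$F^\lambda-\bar f^\lambda\le\lambda\bar f^{\lambda-1}(F-\bar f).$$
We bound this in three cases, each time using (9).

- If $\bar\ell\ge\frac12$, then $\bar f\ge\frac16$. The contribution to the expectation is at most $Cs$.
- If $\bar\ell<\frac12$ and $V\ge|w|^{-3}$, then $\bar f^{\lambda-1}\le3(1+1/|x|)$. Since $\int_{|w|^{-3}}^1(v|w|)^{-3/2}dv\le2$, the contribution is again at most $Cs$.
- If $\bar\ell<\frac12$ and $V<|w|^{-3}$, then $F\le(\bar\ell+|x|)/|1+x|\le3\bar f$ and $\bar f\le3$. So $F^\lambda-\bar f^\lambda\le2\lambda\bar f^\lambda\le4\lambda\le16\lambda\psi(\bar r)$. The contribution is at most $16\lambda|w|^{-3}\mathbb E\psi(\bar r)$.

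*Step 4: the constants.* Add these three contributions to (12). The hypothesis on $w$ gives $|w|^{-3}\le|w|^{-3/2}\le\operatorname{Re}w/(C_1|w|^2)$, so
$$\mathbb EF^\lambda\le1+Cs-\lambda\,\mathbb E\psi(\bar r)\,\frac{\operatorname{Re}w}{|w|^2}\Big[\frac1{14}-\frac C{C_1}-Cc_0\Big].$$
Choose $C_1$ large and $c_0$ small, so that the bracket is nonnegative. □

*Proof of (b).* Let $\gamma=1/(2+2R)$ and $\eta=\gamma^2/1200$. Then $z$ lies within $2\eta$ of a real $z'\in[2\gamma,1]$, so $\operatorname{Re}z\ge\gamma$.

Apply (6) with $u=1+z'r$ and $y=(z-z')r$. Use its first bound when $|r|\le\frac12$ and its second otherwise. This gives
$$|1+zr|\le1+r\operatorname{Re}z+8\eta\,\psi(r).$$
Put $k=\sqrt{1+\gamma\bar r}$ and $\Psi=\int\psi(\ell_\theta-1)\,d\sigma$. Averaging over $\sigma$,
$$F\le k^2+(\operatorname{Re}z-\gamma)\bar r+8\eta\Psi.$$
We have $k\ge\frac12$ and $\bar r/k\le\bar r$. The inequality $\sqrt F\le\frac12(F/k+k)$ and $\mathbb E\bar r=0$ therefore give
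$$\mathbb E\sqrt F\le\mathbb Ek+8\eta\,\mathbb E\Psi .$$
Since $\mathbb Ek^2=1$, inequality (5) and the triangle inequality for $h$ yield
$$\mathbb Ek=1-\tfrac12\mathbb E(k-1)^2\le1-\frac{\gamma^2}{12}h^2(\bar p,q),\qquad\mathbb E\Psi\le12h^2(\bar p,q)+12s .$$
The claim follows because $96\eta\le\gamma^2/12$. □

**Lemma 4 (A whole context).** *For $(\xi,\lambda)$ as in Lemma 3(a), and for $\xi$ as in Lemma 3(b) with $\lambda=\frac12$, we have $\mathbb E|H(\xi)|^\lambda\le e^{C\Lambda}$.*

*Proof.* For each cell define
$$Z_i=\int_{\rm cell}\prod_{j\le i}\left|\frac{\ell_{j,\theta}+\xi V_j^{3/2}}{1+\xi V_j^{3/2}}\right|d(\pi+\rho),\qquad Z_0\le2 .$$
If $Z_{i-1}=0$, then $Z_i=0$. Otherwise, conditionally on $(Y_{<i},V_{<i})$, the ratio $Z_i/Z_{i-1}$ is the variable $F$ of Lemma 3. Here $q=q_i$, and $\sigma$ is the normalized measure whose mass is $Z_{i-1}$. Thus $\mathbb EZ_T^\lambda\le2(1+Cs)^T$.

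Finally $|H|^\lambda\le\sum_{\rm cells}Z_T^\lambda$. By Lemma 1, the expectation of this sum is at most $2K_0e^{CsT}\le e^{C\Lambda}$. □

### A.4 Proof of Theorem 1

Write $\|X\|_\lambda=(\mathbb E|X|^\lambda)^{1/\lambda}$, which is nondecreasing in $\lambda$. We use the following random form of the two-constants theorem on two slit domains.

**Lemma 5 (Two constants).** *Let the random function $\Phi$ be almost surely bounded and analytic on a domain, and continuous on its closure. Let $\omega$ be harmonic measure at a point $\zeta_*$. Suppose $\|\Phi(\zeta)\|_{\lambda(\zeta)}\le B(\zeta)$ on the boundary, with $\ln B$ integrable and $1/\lambda_*:=\int d\omega/\lambda<\infty$. Then*
$$\|\Phi(\zeta_*)\|_{\lambda_*}\le\exp\int\ln B\,d\omega.$$

*Proof.* The measure $d\omega'=\lambda_*\,d\omega/\lambda$ is a probability measure. Subharmonicity of $\ln|\Phi|$ gives
$$\lambda_*\Big(\ln|\Phi(\zeta_*)|-\int\ln B\,d\omega\Big)\le\int\ln\big(|\Phi|/B\big)^{\lambda}\,d\omega' .$$
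Exponentiate, apply Jensen's inequality, and take expectations. □

We may assume $\delta\le1$, since otherwise (3) follows from $\varepsilon_T\le2$.

*Step 1: a map into the damped region.* Let $C_2=2C_1^2\ge18$. For $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$, define
$$w(\zeta)=C_2\big(1+\zeta^{-1/2}+\zeta^{-1}\big).$$
Then
$$\operatorname{Re}w\ge\frac{C_2}{\sqrt2}\big(1+|\zeta|^{-1/2}\big),\qquad|w|\le C_2\big(1+|\zeta|^{-1/2}\big)^2 .$$
It follows that
$$\operatorname{Re}w\ge C_1|w|^{1/2},\qquad\frac{|w|}{\operatorname{Re}w}\le2\operatorname{Re}\big(1+\zeta^{-1/2}\big).\tag{13}$$
The function $\Phi(\zeta)=H(w(\zeta)^{3/2})$ is analytic on the open half-plane. With $\Phi(0)=0$ it is bounded and continuous on the closed half-plane, because $w^{3/2}$ stays in the sector $|\arg\xi|\le3\pi/4$.

*Step 2: from heavy to constant dilution.* Remove from the half-plane the slit $[0,\zeta_0]$, where $\zeta_0=n/(2T)$. On the slit, $w$ is real and at least $23T/n$. Lemma 2 therefore allows $\lambda=1$ and $B=\delta$ there. On the imaginary axis, Lemma 4 allows $\lambda=c_0\operatorname{Re}w/|w|$ and $\ln B=C\Lambda/\lambda$.

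Fix $\zeta_*\in[1,2]$. The conformal map $\zeta\mapsto\sqrt{\zeta^2-\zeta_0^2}$ onto the half-plane shows that the slit has harmonic measure
$$\frac2\pi\arcsin\frac{\zeta_0}{\zeta_*}\ge\frac n{7T}.$$
The function $\operatorname{Re}(1+\zeta^{-1/2})$ is positive and harmonic. Its boundary integral is therefore at most its value at $\zeta_*$, which is at most 2. By (13),
$$\int\frac{d\omega}\lambda\le1+\frac4{c_0}=:\frac1{\lambda_1}.$$
Lemma 5 now gives
$$\|H(\xi)\|_{\lambda_1}\le e^{C\Lambda}\delta^{\,n/(7T)}\qquad\text{for all }\xi\in I:=\big[w(2)^{3/2},\,w(1)^{3/2}\big].\tag{14}$$

*Step 3: from constant dilution to none.* Take $R=w(1)^{3/2}$ and the corresponding $\eta$ from Lemma 3(b). Consider the open $\eta$-neighborhood of $[0,R]$ with $I$ removed. This domain is the same for every family, every $n$ and every $T$. So the harmonic measure of $I$ seen from $0$ is an absolute constant $\omega_0>0$.

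On the outer boundary, Lemma 4 gives $\|H\|_{\lambda_1}\le\|H\|_{1/2}\le e^{C\Lambda}$. On $I$ we have (14). Lemma 5, with the constant exponent $\lambda_1$, gives
$$\|H(0)\|_{\lambda_1}\le e^{C\Lambda}\delta^{\,\omega_0n/(7T)} .$$
Combining this with (8) and $\delta\le2(\varepsilon_n+e^{-n})$ proves (3), with $c=\lambda_1\omega_0/7\le1$. □

### A.5 Proof of Corollary 1

Take $P_\theta=\mathcal N(\theta,nI)$ on the $K$ points, so that $\Lambda^*\le\ln K$. The sample mean is sufficient, which gives
$$\varepsilon_t=\|(\pi-\rho)*\mathcal N(0,nI/t)\|_1.$$
For $T=\lceil\kappa n\rceil$, the left side of the corollary is at most $\varepsilon_T$, because adding noise contracts $L^1$ distance. Apply (3) and let $n\to\infty$. □

### A.6 Proof of Theorem 2

We use two standard facts. First, let $M,M'$ be distributions on $m$ points, let $U$ be uniform, and let $0<\gamma<1$. Then
$$D_{\rm KL}\big(M\,\|\,(1-\gamma)M'+\gamma U\big)\le\Big(\tfrac12\|M-M'\|_1+\gamma\Big)\Big(1+\ln\frac m\gamma\Big).\tag{15}$$
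To see this, drop the terms with likelihood ratio below 1. On the rest, the ratio $u$ is at most $m/\gamma$, and $u\ln u\le(u-1)(1+\ln u)$.

Second, given $\mathsf N\ge2$ candidate distributions and $N$ samples from $M$, the minimum-distance estimate selects a candidate with expected $L^1$ error at most
$$3\min_{\text{candidates }M'}\|M'-M\|_1+C\sqrt{\ln\mathsf N/N}\tag{16}$$
(Devroye & Lugosi, 2001, Chapter 6).

Let $\mathcal C$ be the set of priors supported on some family with $\bar\Lambda(T)\le L$. Put $a=\min(n,\ln N)$ and $\tau=e^{-a/8}$. Condition (4) reads $na/T\ge C_3L$, where we are free to choose $C_3$ large.

*Step 1: small pools approximate every prior.* Let $\pi\in\mathcal C$, and let $\pi_k$ be uniform on $k$ tasks drawn i.i.d. from $\pi$. Bounding each coordinate by its standard deviation gives, for $t\le T$,
$$\mathbb E\|M_{\pi_k}^t-M_\pi^t\|_1\le k^{-1/2}\sum_y\sup_\theta P_\theta^{\otimes t}(y)\le e^L/\sqrt k .\tag{17}$$

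*Step 2: a finite set of candidates.* Take $k=\lceil e^{2L}/\tau^2\rceil$ and a pool whose error in (17), at $t=n$, is at most $\tau$. Round each of its tasks to a distribution with entries in multiples of $1/m$, where $m=\lceil nA/\tau\rceil$. This changes the law of a length-$n$ context by at most $\tau$.

Thus $\{M_\pi^n:\pi\in\mathcal C\}$ is covered by at most $(m+1)^{Ak}$ balls of radius $2\tau$. Choose one prior from $\mathcal C$ for each ball that meets this set. The resulting laws form a $4\tau$-net.

Since $A,n\le e^L$ and $a\ge C_3L$, the logarithm of the size of the net is at most $\tau^{-3}$ when $C_3$ is large. Since $N\ge\tau^{-8}$, the estimate (16) returns a prior $\hat\rho\in\mathcal C$ with
$$\mathbb E\|M_{\hat\rho}^n-M_\pi^n\|_1\le C\tau .$$

*Step 3: extrapolation.* The union of the families that carry $\pi$ and $\hat\rho$ has $\Lambda^*(T)\le\bar\Lambda(T)\le L+\ln2$. Apply Theorem 1 to this union. Jensen's inequality and $e^{-n}\le\tau$ give, for large $C_3$,
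$$\mathbb E\|M_{\hat\rho}^T-M_\pi^T\|_1\le e^{CL}(C\tau)^{cn/T}\le e^{-5L}.$$
If pretraining uses a pool of at least $e^{12L}$ tasks, apply this bound to the uniform prior on the pool, which also lies in $\mathcal C$. By (17), the expected distance to $M_\pi^T$ is then at most $2e^{-5L}$.

*Step 4: dissipation.* Return $\widehat M=(1-\gamma)M_{\hat\rho}^T+\gamma U$ with $\gamma=e^{-5L}$. By (15), the expected dissipation is at most
$$2e^{-5L}(1+T\ln A+5L)\le8e^{-4L}\le e^{-L}.\qquad\square$$

### A.7 Proof of Theorem 3

We write one diffuse prior as an average of small pools that pretraining cannot tell apart.

*Step 1: a prior with a large toll.* Under the uniform prior on the simplex, the $d$ free coordinates of $\theta$ have differential entropy $-\ln d!\ge-d\ln d$. The empirical frequencies have mean squared error at most $1/T$. By the Gaussian maximum-entropy bound, the conditional entropy given the context is at most $\frac d2\ln\frac{18}{dT}$. The toll is therefore at least $\frac d2\ln\frac T{18d}$.

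The toll depends on the prior only through the means of $P_\theta^{\otimes T}$ and of the entropy of $P_\theta$. By Carathéodory's theorem, a finitely supported prior $\pi_0$ has the same toll.

*Step 2: few constraints control short contexts.* We give a system of at most $K=(C\sqrt{na}/d)^d$ linear equations on a prior $\rho$. They are satisfied by $\pi_0$, they imply that $\rho$ has total mass one, and they force $M_\rho^n$ to be close to $M_{\pi_0}^n$.

If $a=n$, require $M_\rho^n=M_{\pi_0}^n$. This takes $\binom{n+d}d\le(2en/d)^d$ equations, one for each vector of counts.

If $a<n$, partition the simplex into cells, each within $h^2\le a/n$ of a center $Q$. A volume argument on the sphere of square roots shows that $(12\sqrt{n/a})^d$ cells suffice. For $P$ in the cell of $Q$ and $|z|=e$, inequalities (5) and (6) give
$$\|Q+z(P-Q)\|_1\le1+33h^2(P,Q).$$
The vector-valued polynomial $z\mapsto(Q+z(P-Q))^{\otimes n}$ therefore has norm at most $e^{33a}$ on this circle. By Cauchy's estimate, its $j$-th coefficient has norm at most $e^{33a-j}$.

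Truncate at degree $k=\lceil40a\rceil$ and set $z=1$. This approximates $P^{\otimes n}$ on the cell, to within $e^{-7a}$, by a polynomial of degree at most $k$ in $P$.

Now require $\rho$ and $\pi_0$ to give the same integral, on each cell, to every monomial of degree at most $k$ in the free coordinates. Then
$$\|M_\rho^n-M_{\pi_0}^n\|_1\le2e^{-7a}.$$
Since $a\ge d$, the number of equations is at most
$$\big(12\sqrt{n/a}\big)^d\binom{k+d}d\le\big(C\sqrt{na}/d\big)^d .$$

*Step 3: the hidden pool.* The priors on the support of $\pi_0$ that satisfy the equations form a polytope. Each vertex has at most $K$ atoms, and hence toll at most $\ln K$. This is the first bound of the theorem.

Write $\pi_0$ as an average of vertices, and draw a vertex $\rho$ with those weights. Let $\mathcal D$ consist of the pretraining data drawn under $\rho$ together with the procedure's own randomness.

If $a=n$, then $I(\rho;\mathcal D)=0$. Otherwise apply (15) with $M'=M_{\pi_0}^n$ and $\gamma=e^{-7a}$. Since $a=d+\ln(Nn)$ and $d,a\le n$,
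$$I(\rho;\mathcal D)\le2Ne^{-7a}\big(1+n\ln(d+1)+7a\big)\le1 .$$

*Step 4: the loss.* Draw a test task $\theta\sim\rho$ and a context $X\sim P_\theta^{\otimes T}$. Marginally $\theta\sim\pi_0$, and $X$ is independent of $\mathcal D$ given $\rho$. The procedure's expected loss above the oracle is at least
$$H(X\mid\mathcal D)-H(X\mid\theta)=\Lambda_{\pi_0}(T)-I(X;\mathcal D)\ge\frac d2\ln\frac T{18d}-1,$$
where $H$ now denotes entropy. Some vertex $\rho$ attains at least this average. Subtracting its toll, by (1), gives the bound on dissipation. □

### A.8 Proof of Corollary 2

The lower bound follows from Theorem 3, since $a=O(n^\alpha)$ and dissipation is nonnegative.

For the upper bound, put $T_0=\min\{T,\lfloor n^{1+\alpha}/\ln^2n\rfloor\}$ and $L=2d\ln(T_0+1)$. For large $n$, condition (4) holds at length $T_0$. Theorem 2 then predicts the first $T_0$ positions with dissipation $o(1)$.

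At later positions use the estimator of Braess & Sauer (2004). For fixed $d$, its expected Kullback–Leibler risk after $t$ observations is at most $(1+o(1))\,d/(2t)$, uniformly over the simplex. The dissipation at a position is at most this risk. Summing from $T_0$ to $T$ gives
$$(1+o(1))\,\frac d2\ln\frac T{T_0}=\Big(\frac d2\max\{\beta-1-\alpha,0\}+o(1)\Big)\ln n .\qquad\square$$
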